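# Causes of Effects with Nearly Unaffected Covariates: A treewidth limit on narrowing the bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mueller, Li and Pearl showed that covariates narrow the bounds on the probability of necessity and sufficiency (PNS), provided the treatment affects none of them. We determine how much narrowing is possible when this condition holds only approximately. Treatment and outcome are binary, and the discrete covariates have the same joint distribution in the population and in both experimental arms. Each covariate may respond to treatment in a fraction $\varepsilon$ of individuals, and latent confounding is unrestricted. We derive the sharp bounds on PNS in this setting. If the independence graph of the covariates has treewidth $t$, the sharp interval from all covariates contains the Mueller–Li–Pearl interval from some $4(t+1)/\varepsilon^2$ of them, however many are measured. A secret-sharing construction shows that this order is optimal for small $\varepsilon$, and determines the limit for every graph up to a factor $O(\log(1/\varepsilon))$. For fixed $0<\varepsilon<1/2$, a class of graphs has such a limit if and only if its treewidth is bounded. For covariates that are independent given a latent variable of entropy $h$, the optimal order is $(1+h)/\varepsilon^2$.

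## 1 INTRODUCTION

Learning algorithms can combine thousands of weak features into an accurate predictor of treatment response. This suggests that, with enough features, population data will reveal how many individuals benefit from a treatment. The following example shows what can go wrong.

In a drug trial, half of the patients recover in each arm. The bounds of Tian and Pearl (2000) place the fraction who benefit between 0% and 50%. At follow-up, the investigators record 10,001 binary markers, which are independent fair coins in both arms. A learning algorithm finds that treated patients recover exactly when most of their markers are positive, and untreated patients exactly when most are negative. The drug has no visible effect on the markers, so the investigators apply the covariate bounds of Mueller, Li and Pearl (2021). They conclude that exactly 50% of patients benefit.

Yet the same data arise from a model in which nobody benefits. In that model each marker responds to the drug in fewer than 1% of patients. No experiment on these variables distinguishes the two models (Section 4.1).

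Features that are measured, recalled or coded after treatment can rarely be guaranteed unaffected in every individual. We therefore ask how much any method can learn from covariates that are only nearly unaffected. We first extend the Mueller–Li–Pearl bounds to covariates that are balanced across arms and respond with probability at most $\varepsilon$. We then show that, without further assumptions, no method can outperform the original formula applied to a limited number of well-chosen covariates. That number is governed by $\varepsilon$ and by the treewidth of the graph among the covariates.

## 2 PRELIMINARIES AND RELATED WORK

We use structural causal models and their counterfactuals (Pearl, 2009). The treatment $X$ takes values $x,x'$ and the outcome $Y$ takes values $y,y'$. We abbreviate the event $Y_x=y$ as $y_x$. The covariates $Z=(Z_1,\dots,Z_n)$ have finite ranges, $\mathcal Z$ is the support of $Z$, and $Z_S=(Z_i)_{i\in S}$. We write $a^+=\max\{a,0\}$.

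**Definition 1 (Pearl, 1999).** $\mathrm{PNS}=P(y_x,y'_{x'})$.

**Definition 2 (Balanced data).** The *data* are the observational distribution $P(X,Y,Z)$ and the experimental distributions $P(Y_x,Z_x)$ and $P(Y_{x'},Z_{x'})$ of some causal model. They are *balanced* if $Z$, $Z_x$ and $Z_{x'}$ have the same distribution.

**Definition 3 ($\varepsilon$-model).** A causal model is an *$\varepsilon$-model* if $P(Z_{i,x}\ne Z_{i,x'})\le\varepsilon$ for every $i$. Nothing else is required, so any latent confounding is allowed.

If $Z$ contains no descendant of $X$, the model is a $0$-model and its data are balanced.

By consistency, the data are equivalent to the two joint laws of $(X,Z_x,Y_x)$ and $(X,Z_{x'},Y_{x'})$. For example, $P(x',Z_x=z,y_x)=P(Z_x=z,y_x)-P(x,z,y)$. For balanced data, $(X,Z_x)$ and $(X,Z_{x'})$ both have the law of $(X,Z)$. For $s\in\{x,x'\}$ with $P(s,z)>0$, put

$$p(s,z)=P(y_x\mid X=s,Z_x=z),\qquad q(s,z)=P(y_{x'}\mid X=s,Z_{x'}=z),$$

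$$\tau=p-q,\qquad \sigma=p+q-1.$$

Inside expectations, such functions are evaluated at $(X,Z)$.

Theorem 4 of Mueller, Li and Pearl (2021), applied to the covariates in $S$, gives what we call the *MLP bounds*. As verified in Appendix A, they can be written as

$$\mathrm{LB}(S)=E\big[\,E[\tau\mid X,Z_S]^+\big],\qquad \mathrm{UB}(S)=P(y_x)-E\big[\,E[\sigma\mid X,Z_S]^+\big].\tag{1}$$

For $S=\emptyset$ these are the Tian–Pearl bounds. By Jensen's inequality, the interval can only shrink as $S$ grows.

Covariate bounds also appear in Kuroki and Cai (2011) and Dawid, Musio and Murtas (2017). Recent extensions treat separately measured covariates (Xie and Li, 2026), multivalued variables (Shu, Lei and Li, 2026) and general outcomes (Demuru, Musio and Dawid, 2026). Deja (2026) compresses covariates into a few strata, which may depend on all of them. In this literature an auxiliary variable is typically either exactly unaffected or a mediator subject to independence assumptions, as in Dawid, Humphreys and Musio (2019).

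The closest work to our sharp bounds uses optimal transport. Ji, Lei and Spector (2023) apply transport duality to exact covariates. Lin, Gao, Blanchet and Glynn (2025) let two copies of a covariate differ, at a quadratic penalty, as a device for estimating the exact-covariate bound. Lipschitz penalties like ours are familiar from distributionally robust optimization (Mohajerin Esfahani and Kuhn, 2018).

Our limit theorems are related to approximation by functions of few coordinates under product measures (Friedgut, 1998; Austin, 2016). They also echo the use of concentration of measure to explain adversarial examples (Mahloujifar, Diochnos and Mahmoody, 2019). The proofs borrow three further tools:

- the relation between treewidth and balanced separators (Robertson and Seymour, 1986; Reed, 1997);
- replicated and code-based secret sharing (Ito, Saito and Nishizeki, 1987; Massey, 1993);
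- conditioning on randomly chosen coordinates (Montanari, 2008; Raghavendra and Tan, 2012).

To our knowledge, the limit on covariate narrowing and its graphical characterization are new.

## 3 BOUNDS WITH NEARLY UNAFFECTED COVARIATES

### 3.1 Sharp bounds

A *score* is a function $g:\{x,x'\}\times\mathcal Z\to[0,1]$ together with weights $c_1,\dots,c_n\ge0$ such that

$$|g(s,z)-g(s,w)|\le d_c(z,w):=\sum_{i:\,z_i\ne w_i}c_i\qquad\text{for all }s\text{ and all }z,w\in\mathcal Z.$$

Write $|c|=\sum_i c_i$ and

$$\Phi_\varepsilon(\varphi)=\max_{(g,c)}\Big\{E[\varphi g]-\frac{\varepsilon}{2}|c|\Big\}.\tag{2}$$

This is a linear program whose objective is bounded above, so the maximum is attained.

**Theorem 4.** *Given balanced data and $\varepsilon\ge0$, the values of PNS over all $\varepsilon$-models that reproduce the data form exactly the closed interval with endpoints*

$$\mathrm{LB}_\varepsilon=\Phi_\varepsilon(\tau),\qquad \mathrm{UB}_\varepsilon=P(y_x)-\Phi_\varepsilon(\sigma).\tag{3}$$

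*Proof.* See Appendix A.

At $\varepsilon=0$ the best score is the indicator of $\varphi>0$, and (3) gives the MLP bounds on all covariates. For $\varepsilon>0$, a score pays for its sensitivity to each covariate. If only experimental data are available, the theorem applies with $X$ taken to be an independent coin.

### 3.2 A graphical limit

Let $H$ be an undirected graph on $\{1,\dots,n\}$. The covariates are *Markov to $H$* if, for every $S$, the vectors $Z_C$ indexed by the connected components $C$ of $H-S$ are mutually independent given $Z_S$. If $P(Z)$ factorizes according to a directed acyclic graph, its moral graph is such an $H$ (Lauritzen, 1996).

A *tree decomposition* of $H$ assigns sets of vertices, called bags, to the nodes of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\mathrm{tw}(H)$ is the least possible maximum bag size, minus one. It is $0$ for independent covariates and at most $1$ for chains and trees.

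**Theorem 5.** *Given balanced data whose covariates are Markov to a graph of treewidth $t$, and $0<\varepsilon\le1$, there is a set $S$ of at most $4(t+1)/\varepsilon^2$ covariates such that*

$$[\mathrm{LB}(S),\mathrm{UB}(S)]\subseteq[\mathrm{LB}_\varepsilon,\mathrm{UB}_\varepsilon].\tag{4}$$

*Proof.* See Appendix B.

Thus every value allowed by the MLP bounds on $S$ is the PNS of an $\varepsilon$-model that reproduces the data on all $n$ covariates. No method valid for all $\varepsilon$-models can exclude it. The inclusion has no error term. The size bound does not depend on $n$, on the ranges of the covariates, or on how $X$ and $Y$ depend on them.

### 3.3 Necessity of the graphical condition

Every graph of large treewidth supports data that no small set of covariates can match.

**Theorem 6.** *For every graph $H$ of treewidth $t$, there are balanced data with covariates Markov to $H$ such that:*

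1. *$\mathrm{LB}_\varepsilon\ge\frac12-\varepsilon$ and $\mathrm{UB}_\varepsilon=\frac12$ for every $\varepsilon\ge 0$;*
2. *the MLP bounds on every set of fewer than $(t+1)/4$ covariates are $[0,\frac12]$.*

*The ranges of the covariates may grow with $H$.*

*Proof.* See Appendix C.

Let $K(H,\varepsilon)$ be the least $k$ such that, for all balanced data with covariates Markov to $H$, inclusion (4) holds for some $S$ with $|S|\le k$. All finite ranges are allowed. Define also

$$\Lambda(H,m)=\max\sum_j\big(\mathrm{tw}(H_j)+1\big),$$

where the maximum is over families of at most $m$ nonempty, vertex-disjoint subgraphs $H_j$ of $H$.

**Theorem 7.** *Let $0<\varepsilon\le1/12$, $M=\lfloor 1/(144\varepsilon^2)\rfloor$ and $J=\lceil\log_2(2/\varepsilon^2)\rceil$. For every graph $H$,*

$$\frac{\Lambda(H,M)}{144}\;\le\;K(H,\varepsilon)\;\le\;2\sum_{j=1}^{J}\Lambda(H,2^j)\;\le\;2304\,J\,\Lambda(H,M).\tag{5}$$

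*Proof.* See Appendix C.

**Corollary 8.** *For fixed $0<\varepsilon<1/2$, $K(H,\varepsilon)$ is bounded on a class of graphs if and only if the class has bounded treewidth. For $0<\varepsilon\le1/12$, the following orders hold with absolute constants.*

| Graph among the covariates | $K(H,\varepsilon)$ |
|---|---|
| Worst case among graphs of treewidth at most $t$ | $\Theta\big((t+1)/\varepsilon^2\big)$ |
| Any forest on $n$ vertices | $\Theta\big(\min\{n,\,1/\varepsilon^2\}\big)$ |
| Square grid on $n$ vertices | $\Theta\big(\min\{n,\,\sqrt n/\varepsilon\}\big)$ |

*Proof.* See Appendix C.

### 3.4 Covariates with a latent common cause

Proxies of a hidden trait, such as markers of ancestry, generally have a complete independence graph. A limit still holds, with the entropy of the trait in place of treewidth.

**Theorem 9.**

1. *Given balanced data whose covariates are mutually independent given a finite latent variable $U$ of entropy $h$ nats, and $0<\varepsilon\le1$, inclusion (4) holds for some $S$ with $|S|\le4\lceil(8h+1)/\varepsilon^2\rceil$.*
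2. *For every integer $d\ge2$ and $0<\varepsilon<1/32$, there are such data with $h=d\ln2$ and binary covariates of full support, for which $\mathrm{LB}_\varepsilon\ge1/4$ but $\mathrm{LB}(S)\le1/8$ whenever $|S|\le10^{-6}d/\varepsilon^2$.*

*Proof.* See Appendix D.

Independent covariates, covered by Corollary 8, supply the case $h=0$. Hence, for small $\varepsilon$ and entropy at most $h$, the optimal order is $(1+h)/\varepsilon^2$.

## 4 EXAMPLES

### 4.1 MANY WEAK MARKERS

Return to the trial in the introduction. Let $n$ be odd, let $Z$ be uniform on $\{-1,1\}^n$, and put $T(z)=\sum_i z_i$. Treatment is randomized. A patient recovers exactly when $X=x$ and $T(Z)>0$, or $X=x'$ and $T(Z)<0$. If $Z_x=Z_{x'}$, then $\mathrm{PNS}=1/2$, and the MLP bounds identify this value.

For the second model, keep the equation for $Y$ and draw $Z_x$ uniformly. Obtain $Z_{x'}$ by flipping $|T(Z_x)|$ markers, chosen uniformly among those that agree with the majority. Then $T(Z_{x'})=-T(Z_x)$, and $Z_{x'}$ is uniform by symmetry. Each marker responds with probability

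$$\frac{E|T|}{n}\le\frac1{\sqrt n},$$

which is below 1% for $n=10{,}001$. Now $Y_x=Y_{x'}$ for every patient, so $\mathrm{PNS}=0$. Under any intervention, $(X,Z)$ has the same law in both models, and hence so does $(X,Z,Y)$.

### 4.2 ONE STRONG COVARIATE

Section 4.3 of Mueller, Li and Pearl (2021) considers two equally likely ancestries. The survival rates with and without vaccination are $(0.75,0.2)$ for ancestry $z$ and $(0.25,0.6)$ for ancestry $z'$. Suppose ancestry is self-reported after the trial, and treatment may alter a fraction $\varepsilon$ of the reports. The objective (2) for the lower bound becomes

$$0.275\,g(z)-0.175\,g(z')-\tfrac\varepsilon2\,|g(z)-g(z')|.$$

Its maximum is at a corner of $[0,1]^2$. Since $\sigma<0$ in both groups, the sharp bounds are

$$\max\{0.1,\;0.275-\varepsilon/2\}\le\mathrm{PNS}\le0.5.$$

This single covariate improves on the Tian–Pearl bounds for every $\varepsilon<35\%$. The perfect predictor of Section 4.1 gives no improvement at $\varepsilon=1\%$.

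## 5 DISCUSSION

The MLP interval in (4) is a benchmark. It is what an analyst would report after treating $Z_S$ as exactly unaffected, and it need not be valid when $\varepsilon>0$. It is nearly valid for small $S$, because an indicator score with unit weights on $S$ gives $\mathrm{LB}_\varepsilon\ge\mathrm{LB}(S)-\varepsilon|S|/2$, and likewise for the upper bound. Our limits do not apply to covariates known to be fixed before treatment, for which $\varepsilon=0$.

Like the theorem they extend, our results allow confounding between covariates and outcome. Excluding it can change the answer. Let the covariates be independent fair signs, let $Y_x=y$ exactly when their product is $1$, and let $q\equiv1/2$. Every proper subset of the covariates gives the MLP bounds $[0,1/2]$. But if the error term of $Y$ is assumed independent of $(Z_x,Z_{x'})$, then $\mathrm{PNS}=1/4$ for every $\varepsilon$. Theorem 5 shows that some additional assumption is needed to pass the limit.

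We have not optimized constants, and we do not know the exact order of $K(H,\varepsilon)$ within the logarithmic gap in (5). The lower bounds for general graphs use covariates with large ranges. Whether they hold for every graph with binary covariates is open.

## 6 CONCLUSION

For balanced data and unrestricted confounding, the non-descendant condition can be relaxed to an $\varepsilon$ bound on individual responses, and sharp bounds remain available. The relaxation limits what many covariates can achieve together. With treewidth $t$, they do no better than the MLP formula on $O((t+1)/\varepsilon^2)$ of them, and this order cannot be improved.

## A Proof of Theorem 4

**Equation (1).** In stratum $z$, the published lower bound is

$$\max\{0,\ P(y_x|z)-P(y_{x'}|z),\ P(y|z)-P(y_{x'}|z),\ P(y_x|z)-P(y|z)\},$$

where the experimental terms are the rates among subjects recorded with value $z$. Put $a=P(x|z)\tau(x,z)$ and $b=P(x'|z)\tau(x',z)$. The four arguments are $0,a+b,a,b$, and their maximum is $a^++b^+$.

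With $\sigma$ in place of $\tau$, the four arguments of the published upper bound are $P(y_x|z)$ minus $0,a+b,b,a$. Averaging over $z$ gives (1) for the full set of covariates. Marginalizing the data to $Z_S$ replaces $\tau$ and $\sigma$ by their conditional expectations given $(X,Z_S)$.

**Validity.** Take an $\varepsilon$-model for the data and a score $(g,c)$. Let $A$ and $B$ be the indicators of $y_x$ and $y_{x'}$. Let $G=g(X,Z_x)$ and $G'=g(X,Z_{x'})$. Balance gives $EG=EG'$, so

$$E[\tau g]=E[AG-BG']=E\big[(A-\tfrac12)G-(B-\tfrac12)G'\big].$$

The last integrand is at most $1$ if $(A,B)=(1,0)$, at most $0$ if $(A,B)=(0,1)$, and at most $|G-G'|/2$ if $A=B$. Therefore

$$E[\tau g]\le\mathrm{PNS}+\tfrac12E\,d_c(Z_x,Z_{x'})\le\mathrm{PNS}+\tfrac\varepsilon2|c|.$$

Hence $\mathrm{PNS}\ge\Phi_\varepsilon(\tau)$.

**Attainment.** Any joint law of $(X,Z_x,Y_x,Z_{x'},Y_{x'})$ defines a causal model, with this tuple as the exogenous variable.

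Start from the law in which $Z_x=Z_{x'}$ and, given $(X,Z_x)=(s,z)$, the events $y_x$ and $y_{x'}$ are nested, with probabilities $p(s,z)$ and $q(s,z)$. It reproduces the data. A cell with $\tau>0$ contains mass $P(s,z)\tau(s,z)$ of individuals who benefit. A cell with $\tau<0$ contains mass $P(s,z)|\tau(s,z)|$ of individuals who are harmed. Thus $\mathrm{PNS}=E\tau^+$.

For cells with $\tau(s,z)>0>\tau(s,w)$, choose $\eta(s,z,w)\ge0$ to maximize $\sum\eta$ subject to

$$\sum_w\eta(s,z,w)\le P(s,z)\tau(s,z),\qquad \sum_z\eta(s,z,w)\le P(s,w)|\tau(s,w)|,$$

$$\sum_{s,z,w:\ z_i\ne w_i}\eta(s,z,w)\le\varepsilon/2\quad\text{for every }i.$$

Call the optimal value $\eta^*$. Pair mass $\eta(s,z,w)$ of beneficiaries in cell $(s,z)$ with equal mass of harmed individuals in cell $(s,w)$, and exchange their untreated responses:

$$(s;\,z,y;\,z,y'),\ (s;\,w,y';\,w,y)\quad\longmapsto\quad(s;\,z,y;\,w,y),\ (s;\,w,y';\,z,y').$$

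The laws of $(X,Z_x,Y_x)$ and $(X,Z_{x'},Y_{x'})$ are unchanged. Each covariate now responds with probability at most $\varepsilon$, and $\mathrm{PNS}=E\tau^+-\eta^*$.

Linear programming duality gives $\alpha,\beta,c\ge0$ with $\alpha(s,z)+\beta(s,w)+d_c(z,w)\ge1$ for all such pairs of cells, and

$$\eta^*=E[\tau^+\alpha]+E[(-\tau)^+\beta]+\tfrac\varepsilon2|c|.$$

Define

$$g(s,z)=\min\Big\{1,\ \min_{w:\,\tau(s,w)<0}\big(\beta(s,w)+d_c(z,w)\big)\Big\},$$

where an empty minimum is $+\infty$. By the triangle inequality, $(g,c)$ is a score. Moreover $g\ge1-\alpha$ where $\tau>0$, and $g\le\beta$ where $\tau<0$. So

$$\Phi_\varepsilon(\tau)\ge E[\tau g]-\tfrac\varepsilon2|c|\ge E\tau^+-\eta^*.$$

Together with validity, this shows that the model attains $\Phi_\varepsilon(\tau)$.

**Upper bound.** Interchanging the two values of $Y_{x'}$ preserves the class of $\varepsilon$-models. It replaces $\tau$ by $\sigma$, and PNS by $P(y_x,y_{x'})=P(y_x)-\mathrm{PNS}$. The least value of this quantity is therefore $\Phi_\varepsilon(\sigma)$. Mixtures of the two extreme models attain all intermediate values. ∎

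## B Proof of Theorem 5

We use a standard consequence of the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). If $f$ is a function of independent variables, and changing the $j$th variable changes $f$ by at most $b_j$, then

$$\operatorname{Var}f\le\tfrac14\sum_j b_j^2.\tag{6}$$

**Lemma 10.** *Suppose that every score $(g,c)$ admits a set $S$ with $|S|\le k$ and*

$$E\operatorname{Var}\big(g(s,Z)\mid Z_S\big)\le\varepsilon^2|c|^2/8\qquad\text{for each fixed }s\in\{x,x'\}.\tag{7}$$

*Then (4) holds for a set of at most $2k$ covariates.*

*Proof.* Let $\varphi$ be $\tau$ or $\sigma$, so $|\varphi|\le1$. Take an optimal score in (2) and a set $S$ satisfying (7). Put $\bar g(s,z_S)=E[g(s,Z)\mid Z_S=z_S]$, which lies in $[0,1]$. By Cauchy–Schwarz,

$$E[\varphi(g-\bar g)]\le\sum_s E\big[\mathbf 1_{X=s}\,|g(s,Z)-\bar g(s,Z_S)|\big]\le\sum_s\sqrt{P(s)}\,\frac{\varepsilon|c|}{\sqrt8}\le\frac\varepsilon2|c|.$$

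The penalty in (2) absorbs this error, so

$$\Phi_\varepsilon(\varphi)\le E[\varphi\bar g]\le E\big[E[\varphi\mid X,Z_S]^+\big].$$

The right side can only increase when $S$ grows. The union of the sets for $\tau$ and $\sigma$ therefore satisfies (4). ∎

If $c=0$, then (7) holds with $S=\emptyset$. We assume $|c|>0$ below, and write $c(C)=\sum_{i\in C}c_i$.

**Lemma 11.** *Let $F$ have treewidth $t$ and nonnegative vertex weights of total $\omega>0$, and let $0<\delta<1$. There is a union $S$ of fewer than $1/\delta$ sets, each of size at most $t+1$, such that every component of $F-S$ has weight at most $\delta\omega$.*

*Proof.* Root an optimal tree decomposition. Let $V_b$ be the union of the bags at and below node $b$, and start with $R=V(F)$.

While $R$ has weight above $\delta\omega$, choose a deepest node $b$ for which $V_b\cap R$ has weight above $\delta\omega$. Add its bag to $S$ and remove $V_b$ from $R$. There are fewer than $1/\delta$ steps.

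Consider a component of $F-S$. If it meets no chosen $V_b$, it lies in the final $R$ and is light enough. Otherwise take the first chosen $V_b$ that it meets. The component is connected and avoids the bag of $b$, so it lies in $V_{b'}$ for one child $b'$ of $b$. It was also contained in $R$ at that step. By the choice of $b$, its weight is at most $\delta\omega$. ∎

*Proof of the theorem.* Given a score, apply Lemma 11 to $H$ with weights $c$ and $\delta=\varepsilon^2/2$. Then $|S|\le2(t+1)/\varepsilon^2$.

Given $Z_S$, the blocks $Z_C$ are independent, so every combination of their possible values lies in $\mathcal Z$. Changing block $C$ changes $g(s,\cdot)$ by at most $c(C)$. By (6),

$$\operatorname{Var}\big(g(s,Z)\mid Z_S\big)\le\tfrac14\sum_C c(C)^2\le\tfrac14\delta|c|^2=\varepsilon^2|c|^2/8.\tag{8}$$

Lemma 10 completes the proof. ∎

## C Proofs of Theorems 6 and 7 and Corollary 8

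The next lemma is standard (see Reed, 1997). We include a proof to fix the constant.

**Lemma 12.** *A nonempty graph $F$ of treewidth $t$ has a nonempty vertex set $W$ such that, whenever $|S|<(t+1)/4$, some component of $F-S$ contains more than half of $W$.*

*Proof.* Let $k$ be the largest integer below $(t+1)/4$. If $k=0$, take a single vertex. Otherwise $3k<t$. Suppose no $W$ works. We show by induction on $|V(F')|$ that, for every induced subgraph $F'$ and every $W\subseteq V(F')$ with $|W|\le2k+1$, there is a tree decomposition of $F'$ with bags of size at most $3k+1$, one of which contains $W$. This contradicts $3k<t$.

If $F'$ has at most $3k+1$ vertices, use one bag. Otherwise enlarge $W$ to size $2k+1$. By assumption there is $S\subseteq V(F')$ with $|S|\le k$ such that every component $C$ of $F'-S$ contains at most $k$ vertices of $W$.

Each $C\cup S$ omits a vertex of $W$. So the induction hypothesis applies to the subgraph induced on $C\cup S$, with the set $(W\cap C)\cup S$. Join the resulting distinguished bags to a new bag $W\cup S$. ∎

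**Construction.** Take nonempty disjoint subgraphs $H_1,\dots,H_m$ of $H$ with treewidths $t_j$. Put

$$\lambda=\sum_j(t_j+1),\qquad a_j=\sqrt{(t_j+1)/\lambda}.$$

Choose $W_j$ in $H_j$ by Lemma 12. Let $\mathcal B_j$ be the family of connected vertex sets of $H_j$ that contain more than half of $W_j$. It is nonempty, by the case $S=\emptyset$ of the lemma.

Give each $B\in\bigcup_j\mathcal B_j$ an independent fair sign $r_B$. Each covariate stores the signs of the sets that contain it:

$$Z_i=(r_B)_{B\ni i}.$$

A vertex in no such set carries a constant. Define the following functions of $Z$:

$$\xi_j=\prod_{B\in\mathcal B_j}r_B,\qquad R=\sum_j a_j\xi_j,\qquad \psi(R)=\max\{-1,\min\{1,R\}\}.$$

Let $X$ be an independent fair coin and let $Z_x=Z_{x'}=Z$. Set $p=(1+\psi(R))/2$ and $q=(1-\psi(R))/2$. The data are balanced, with $\tau=\psi(R)$, $E\tau=0$, $\sigma=0$ and $\mathrm{UB}_\varepsilon=1/2$.

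**Markov property.** Conditioning on $Z_S$ fixes exactly the signs $r_B$ for which $B$ meets $S$. Every other $B$ is connected, so it lies in one component of $H-S$. Different components therefore depend on disjoint collections of the remaining independent signs.

**The bound from all covariates.** Take $g=(1+\psi(R))/2$. Put $c_i=2a_j/|W_j|$ for $i\in W_j$, and $c_i=0$ elsewhere.

Suppose two points of $\mathcal Z$ differ in $\xi_j$. They then differ in some $r_B$ with $B\in\mathcal B_j$, hence in every covariate of $B$, and hence on more than half of $W_j$. These covariates contribute at least $a_j$ to $d_c$, while the change in $\xi_j$ moves $g$ by at most $a_j$. So $(g,c)$ is a score, and $|c|=2\sum_j a_j\le2\sqrt m$. Thus

$$\mathrm{LB}_\varepsilon\ge\tfrac12E\psi(R)^2-\varepsilon\sqrt m.\tag{9}$$

**The bound from a subset.** Call $j$ *exposed* if $S$ meets every member of $\mathcal B_j$. By Lemma 12, this requires $|S\cap V(H_j)|\ge(t_j+1)/4$. Given $Z_S$, the exposed $\xi_j$ are known and the others are independent fair signs.

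Write $R=R_1+R_2$, where $R_1$ is the exposed part. Since $\psi$ is odd and 1-Lipschitz, and $R_2$ is conditionally symmetric, $|E[\psi(R)\mid Z_S]|\le|R_1|$. Also $ER_1^2\le4|S|/\lambda$. Since $E\tau=0$,

$$\mathrm{LB}(S)=\tfrac12E\big|E[\tau\mid Z_S]\big|\le\sqrt{|S|/\lambda}.\tag{10}$$

*Proof of Theorem 6.* Take $m=1$ and $H_1=H$. Then $\psi(R)=\xi_1$, and (9) gives $\mathrm{LB}_\varepsilon\ge1/2-\varepsilon$. If $|S|<(t+1)/4$, then $\xi_1$ is independent of $Z_S$, and (1) gives $[0,1/2]$. ∎

*Proof of Theorem 7.* For the first inequality, choose $m\le M$ subgraphs with $\lambda=\Lambda(H,M)$. We have $ER^2=1$ and $ER^4\le3$. Also $\min\{u,1\}\ge2u/3-u^2/9$ for $u\ge0$. Hence $E\psi(R)^2\ge1/3$, and (9) gives

$$\mathrm{LB}_\varepsilon\ge\tfrac16-\varepsilon\sqrt M\ge\tfrac1{12}.$$

If $|S|<\lambda/144$, then (10) gives $\mathrm{LB}(S)<1/12$, so (4) fails.

For the second inequality, fix a score and delete vertices in $J$ rounds. Before round $j$, every component has weight at most $2^{1-j}|c|$. Fewer than $2^j$ components weigh more than $2^{-j}|c|$. Apply Lemma 11 with $\delta=1/2$ to each of them. This deletes at most $\mathrm{tw}(C)+1$ vertices from component $C$, and at most $\Lambda(H,2^j)$ in total.

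After round $J$, all components weigh at most $\varepsilon^2|c|/2$. So (8) holds and Lemma 10 applies.

For the last inequality, splitting a family of subgraphs into $k$ groups shows that $\Lambda(H,kM)\le k\Lambda(H,M)$. Finally, $2^J<4/\varepsilon^2\le1152M$. ∎

*Proof of Corollary 8.* For $0<\varepsilon<1/2$, Theorems 5 and 6 give

$$(\mathrm{tw}(H)+1)/4\le K(H,\varepsilon)\le4(\mathrm{tw}(H)+1)/\varepsilon^2,$$

which proves the first statement. For the table, note that $K\le n$ always, and use Theorems 5 and 7 as follows.

- A disjoint union of $M$ cliques of size $t+1$ has treewidth $t$ and $\Lambda(H,M)\ge M(t+1)$.
- A forest has treewidth at most $1$, and single vertices give $\Lambda(H,M)\ge\min\{n,M\}$.
- A planar graph on $v$ vertices has treewidth $O(\sqrt v)$. By Cauchy–Schwarz, the grid has $\Lambda(H,m)=O(\sqrt{mn})$, so the sum in (5) is $O(\sqrt n/\varepsilon)$. Conversely, an $r\times r$ grid has $\mathrm{tw}+1\ge r$. Packing $\lfloor\sqrt{\min\{M,n\}}\rfloor^2$ equal square subgrids gives $\Lambda(H,M)=\Omega(\min\{n,\sqrt{Mn}\})$. ∎

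## D Proof of Theorem 9

**Part 1.** Fix a score. Put $w_i=c_i/|c|$ and $k=\lceil(8h+1)/\varepsilon^2\rceil$. Draw indices $I_1,\dots,I_{2k}$ independently from $w$, and let $S_r=\{I_1,\dots,I_r\}$.

For each draw, the chain rule for mutual information gives $\sum_{r<2k}I(U;Z_{I_{r+1}}\mid Z_{S_r})\le h$. So for some $r$ with $k\le r<2k$,

$$E\sum_i w_i\,I(U;Z_i\mid Z_{S_r})\le h/k.$$

Also $E\sum_{i\notin S_r}w_i^2\le\sum_i w_i^2e^{-kw_i}\le1/(ek)$. Hence some $S$ with $|S|\le2k$ satisfies

$$\frac14\sum_{i\notin S}w_i^2+\sum_i w_i\,I(U;Z_i\mid Z_S)\le\frac{h+1/8}{k}\le\frac{\varepsilon^2}8.\tag{11}$$

Fix $s$ and put $f=g(s,Z)/|c|$. By (6), $\operatorname{Var}(f\mid U,Z_S)\le\frac14\sum_{i\notin S}w_i^2$.

Next fix $z_S$. For $u$ in the support of $P(U\mid z_S)$, define

$$m(u)=E[f\mid u,z_S],\qquad D(u)=\sum_{i\notin S}w_i\,\mathrm{TV}\big(P(Z_i\mid u),P(Z_i\mid z_S)\big),$$

where TV is total variation distance. Coupling the coordinates one at a time, and using the triangle inequality, gives $|m(u)-m(u')|\le D(u)+D(u')$. For independent draws $u,u'$ from $P(U\mid z_S)$,

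$$\operatorname{Var}m=\tfrac12E\big(m(u)-m(u')\big)^2\le2ED^2\le\sum_i w_i\,I(U;Z_i\mid Z_S=z_S).$$

The last step uses Jensen's inequality, Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, and the identity $P(Z_i\mid u)=P(Z_i\mid u,z_S)$ for $i\notin S$.

By the law of total variance, $E\operatorname{Var}(f\mid Z_S)$ is at most the left side of (11). This is (7), and Lemma 10 applies.

**Part 2.** Put $N=8d$ and let $e_1$ be the first unit vector of $\mathbb F_2^d$. There are vectors $\ell_1,\dots,\ell_N\in\mathbb F_2^d$ such that:

- (i) for every $u$ with $u_1=1$, at least $N/4$ indices $j$ have $\ell_j\cdot u=1$;
- (ii) no set of at most $d/16$ of the vectors sums to $e_1$.

To see this, choose them independently and uniformly. By Hoeffding's inequality and a union bound, (i) fails with probability at most $2^{d-1}e^{-d}<0.28$. There are at most $(128e)^{d/16}$ index sets of size at most $d/16$, so (ii) fails with probability at most $(128e)^{d/16}2^{-d}\le2^{-7d/16}<0.55$.

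Let $U$ be uniform on $\mathbb F_2^d$. Put $\xi=(-1)^{U_1}$, $\chi_j(u)=(-1)^{\ell_j\cdot u}$ and $\gamma=32\varepsilon<1$. The covariates form $N$ blocks of $b$ signs each, so $n=Nb$. Given $U$, they are independent, and those in block $j$ have mean $\gamma\chi_j(U)$.

Let $X$ be an independent coin and $Z_x=Z_{x'}=Z$. Let $Y_x=y$ exactly when $\xi=1$, and $Y_{x'}=y$ exactly when $\xi=-1$. Then $\tau=E[\xi\mid Z]$.

*All covariates.* Let $A_u$ be the set of $z$ whose $j$th block average is within $\gamma/2$ of $\gamma\chi_j(u)$ for every $j$. Choose $b$ so large that $P(Z\notin A_U)\le1/8$.

Suppose $u_1\ne u'_1$. By (i), points of $A_u$ and $A_{u'}$ have block averages at least $\gamma$ apart in at least $N/4$ blocks. Their Hamming distance is therefore at least $\gamma n/8$. Define

$$g(z)=\min\Big\{1,\ \frac8{\gamma n}\operatorname{dist}\Big(z,\bigcup_{u:\,u_1=1}A_u\Big)\Big\},\qquad c_i=\frac8{\gamma n}.$$

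This is a score, and $g(Z)=\mathbf 1_{\xi=1}$ whenever $Z\in A_U$. Hence

$$\mathrm{LB}_\varepsilon\ge E[\xi g]-\frac{4\varepsilon}\gamma\ge\frac12-\frac18-\frac18=\frac14.$$

*A subset.* Let $j(i)$ be the block of covariate $i$. Expanding $P(z_S\mid u)=2^{-|S|}\prod_{i\in S}(1+\gamma\chi_{j(i)}(u)z_i)$ and averaging against $\xi$ gives

$$E[\xi\,\mathbf 1_{Z_S=z_S}]=2^{-|S|}\sum_T\gamma^{|T|}\prod_{i\in T}z_i,$$

where the sum is over sets $T\subseteq S$ with $\sum_{i\in T}\ell_{j(i)}=e_1$. After cancelling repeated blocks, (ii) shows that each such $T$ has more than $d/16$ elements. By Cauchy–Schwarz and orthogonality of the products,

$$\mathrm{LB}(S)=\tfrac12E\big|E[\xi\mid Z_S]\big|\le\frac12\Bigg(\sum_{r>d/16}\binom{|S|}{r}\gamma^{2r}\Bigg)^{1/2}.$$

If $|S|\le10^{-6}d/\varepsilon^2$, the $r$th term is at most $(e|S|\gamma^2/r)^r\le17^{-r}$. The sum is then at most $1/16$, so $\mathrm{LB}(S)\le1/8$. ∎
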